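# A short proof of the accuracy bounds for majorant stochastic approximation of nonconvex–nonconcave minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Liu, Liu, and Chen introduced a majorant stochastic approximation for nonconvex–nonconcave minimax problems. They proved that its error in value is $O(\beta_N^2)$, where $\beta_N$ is the coverage radius of the sample. Under a Polyak–Łojasiewicz condition, they also proved that its error in the Clarke subdifferential is $O(\beta_N)$. We give a short proof of both bounds by writing the approximation as one maximum over pairs of points and never solving its inner subproblems. The value bound follows by taking maxima in a Taylor inequality. The subdifferential bound follows by splitting the value error into two nonnegative terms. The argument needs no Lipschitz condition on the mixed Hessian, and it gives a smaller subdifferential constant, in which the diameter of the inner feasible set does not appear.

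**Key words:** minimax problems, stochastic approximation, Clarke subdifferential, Polyak–Łojasiewicz condition

## 1. Introduction

This paper concerns the minimax problem

$$
\min_{x\in\mathcal X}V(x),\qquad V(x):=\max_{y\in\mathcal Y}f(x,y), \tag{P}
$$

over nonempty compact convex sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$. The function $f$ is smooth, and no convexity or concavity is imposed on it. Adversarial training (Madry et al. 2018) is a typical source of such problems.

Since one evaluation of $V$ is a global optimization problem, it is common to replace $\mathcal Y$ by a finite sample $Y_N=\{y_1,\dots,y_N\}\subset\mathcal Y$. The resulting error is bounded by a multiple of the coverage radius

$$
\beta_N:=\max_{z\in\mathcal Y}\min_{y\in Y_N}\|z-y\|;
$$

see Jiang and Chen (2023). In semi-infinite programming, Still (2001) showed how the discretization rate depends on the treatment of boundary points. Luo et al. (2026) obtain a second-order rate for every sample by also using the gradient at each sampled point. We describe their construction under the following standing hypothesis.

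**Assumption 1.** The function $f$ is of class $C^2$ near $\mathcal X\times\mathcal Y$, and $\nabla f$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$ for some $L>0$.

Fix $\widehat L>L$ and define the quadratic model

$$
\varphi(x,y,z):=f(x,y)+\langle\nabla_yf(x,y),z-y\rangle-\frac{\widehat L}{2}\|z-y\|^2 .
$$

The majorant of $f$ is $q(x,y):=\max_{z\in\mathcal Y}\varphi(x,y,z)$, and the *majorant stochastic approximation* of (P) is

$$
\min_{x\in\mathcal X}V_N(x),\qquad V_N(x):=\max_{y\in Y_N}q(x,y). \tag{P$_N$}
$$

The accuracy result of Luo et al. (2026) has two parts. Their Theorem 1 states that

$$
0\le V(x)-V_N(x)\le\widehat L\beta_N^2\qquad\forall x\in\mathcal X, \tag{1}
$$

with corresponding bounds for optimal values and minimizers. Their Theorem 2 adds a Polyak–Łojasiewicz (PL) condition with modulus $\kappa_p(x)$, and bounds the excess of one Clarke subdifferential over the other:

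$$
d\big(\partial V_N(x),\partial V(x)\big)\le
\Big(D_{\mathcal Y}L_0+\big(3+L/\widehat L\big)L\Big)\sqrt{\frac{\widehat L}{\kappa_q(x)}}\;\beta_N,
\qquad
\frac1{\kappa_q(x)}=\frac{8}{\kappa_p(x)}+\frac{2}{\widehat L-L}. \tag{2}
$$

Here $D_{\mathcal Y}$ is the diameter of $\mathcal Y$, and $L_0$ is a Lipschitz constant of $\nabla^2_{xy}f$, whose existence they assume.

Theirs is the only proof of these bounds that we know. Most of its length goes into the function $q$: they show that $q(x,\cdot)$ satisfies a quadratic growth condition and that $\nabla_xq(x,\cdot)$ is Lipschitz. This leads us to ask:

> *Can both bounds be proved without establishing any property of $q$?*

They can, once the two maxima in (P$_N$) are merged:

$$
V_N(x)=\max_{(y,z)\in Y_N\times\mathcal Y}\varphi(x,y,z). \tag{3}
$$

### 1.1. Contributions

We derive (1) and (2) from (3) and one two-sided Taylor inequality.

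For (1), we maximize over $y$ first. This exhibits (P$_N$) as a minimax problem on the original domain whose objective is uniformly within $\widehat L\beta_N^2$ of $f$. The original proof of (1) is already short and uses the same Taylor estimates, so our gain in this part is only one of arrangement.

The substantial simplification is in (2). At a maximizing pair $(y,z)$ of (3), we locate a true maximizer near $z$, whereas the original proof works at the sample point $y$. The growth lemma for $q$, the projection formula for its maximizer, and the Lipschitz lemma for $\nabla_xq$ then become unnecessary, and so does the hypothesis involving $L_0$. We also prove the quadratic growth of $f$, which the original proof cites. Beyond calculus, we use only the classical formula for the subdifferential of a maximum.

The ingredients have precedents. Envelopes of quadratic models built at sampled points appear in Breiman and Cutler (1993), and Drusvyatskiy et al. (2021) analyze algorithms through two-sided model errors. The function $-q(x,\cdot)$ is a forward–backward envelope, and the left inequality in (4) below is the usual sufficient-decrease estimate for such envelopes; see Stella et al. (2017). The sources of the growth argument are given in Section 2.3.

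### 1.2. Notations and definitions

All norms are Euclidean. We write $\operatorname{co}$ for the convex hull, $\partial$ for the Clarke subdifferential, and $d(A,B):=\sup_{a\in A}\operatorname{dist}(a,B)$ for the excess of $A$ over $B$. The normal cone of a convex set $\Omega$ at $w\in\Omega$ is

$$
\mathcal N_\Omega(w):=\{\xi:\langle\xi,w'-w\rangle\le0\ \ \forall w'\in\Omega\}.
$$

The set $S_0(x):=\arg\max_{y\in\mathcal Y}f(x,y)$ is nonempty and compact. For a function $R:[0,\infty)\to[0,\infty]$, put $R^{-1}(t):=\sup\{\tau\ge0:R(\tau)\le t\}$. An infimum over the empty set is $+\infty$.

### 1.3. Organization

Section 2 states the bounds and compares our argument with the original one. Section 3 concludes, and Appendix A contains the proofs.

## 2. Relationships between problems (P) and (P$_N$), and accuracy bounds

We treat values and minimizers first, and stationary points afterwards. Every statement holds for each nonempty finite set $Y_N\subset\mathcal Y$, and hence for each realization of a random sample.

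### 2.1. Preliminaries

Because $\mathcal Y$ is convex, Assumption 1 gives the Taylor estimate

$$
\big|f(x,z)-f(x,y)-\langle\nabla_yf(x,y),z-y\rangle\big|\le\frac L2\|z-y\|^2 .
$$

Since $(\widehat L+L)/2\le\widehat L$, it follows that

$$
\frac{\widehat L-L}{2}\|z-y\|^2\ \le\ f(x,z)-\varphi(x,y,z)\ \le\ \widehat L\|z-y\|^2
\qquad\forall x\in\mathcal X,\ y,z\in\mathcal Y. \tag{4}
$$

We quote one result (Clarke 1975, Theorem 2.1; Rockafellar and Wets 1998, Theorem 10.31).

**Max rule.** *Let $U\subset\mathbb R^n$ be open and $K\subset\mathbb R^p$ be nonempty and compact. Suppose that $h$ and $\nabla_xh$ are continuous on $U\times K$. Then $H(x):=\max_{k\in K}h(x,k)$ is locally Lipschitz on $U$, and*

$$
\partial H(x)=\operatorname{co}\{\nabla_xh(x,k):k\in K,\ h(x,k)=H(x)\}.
$$

By compactness, there is an open set $U\supset\mathcal X$ such that $f$ is $C^2$ near $U\times\mathcal Y$. The rule therefore applies to $V$ with $(h,K)=(f,\mathcal Y)$. By (3), it also applies to $V_N$ with $(h,K)=(\varphi,Y_N\times\mathcal Y)$.

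### 2.2. Relationships between value functions and minimizer sets

Let $\nu^*$ and $\nu_N^*$ be the optimal values of (P) and (P$_N$), and let $\mathcal X^*$ and $\mathcal X_N^*$ be their minimizer sets. Both sets are nonempty, since the objectives are continuous and $\mathcal X$ is compact. As in Luo et al. (2026), distances to $\mathcal X^*$ are measured through the growth modulus

$$
\mathcal R(\tau):=\inf\{V(x)-\nu^*:x\in\mathcal X,\ \operatorname{dist}(x,\mathcal X^*)\ge\tau\}.
$$

The following is their Theorem 1. We prove it in Appendix A.1.

**Theorem 1.** *Under Assumption 1, the bound (1) holds, and*

$$
0\le\nu^*-\nu_N^*\le\widehat L\beta_N^2,\qquad
d(\mathcal X_N^*,\mathcal X^*)\le\mathcal R^{-1}\big(\widehat L\beta_N^2\big).
$$

### 2.3. Relationships between stationary points

We use the PL condition in the same form as Luo et al. (2026).

**Assumption 2 (PL condition).** Each $x\in\mathcal X$ has a modulus $\kappa_p(x)>0$ with

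$$
\kappa_p(x)\big(V(x)-f(x,y)\big)\le\operatorname{dist}^2\big(0,-\nabla_yf(x,y)+\mathcal N_{\mathcal Y}(y)\big)\qquad\forall y\in\mathcal Y.
$$

It is well known that this condition implies quadratic growth; see Karimi et al. (2016) and Liao et al. (2024).

**Lemma 1.** *Under Assumptions 1 and 2,*

$$
V(x)-f(x,z)\ge\frac{\kappa_p(x)}4\operatorname{dist}^2\big(z,S_0(x)\big)\qquad\forall x\in\mathcal X,\ z\in\mathcal Y.
$$

The proof in Appendix A.2 adds a distance penalty to the square root of the optimality gap. This idea comes from the error-bound arguments of Ioffe (2000) and Drusvyatskiy et al. (2021), which use Ekeland's variational principle. In finite dimensions an ordinary minimization can replace that principle, as in Hiriart-Urruty (1983). We smooth the penalty so that only calculus is needed.

The next theorem is also proved in Appendix A.2.

**Theorem 2.** *Under Assumptions 1 and 2, set*

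$$
\kappa(x):=\min\Big\{\frac{\kappa_p(x)}4,\ \frac{\widehat L-L}2\Big\},\qquad
C(x):=\sqrt5\,L\sqrt{\frac{\widehat L}{\kappa(x)}} .
$$

*Then*

$$
d\big(\partial V_N(x),\partial V(x)\big)\le C(x)\,\beta_N\qquad\forall x\in\mathcal X. \tag{5}
$$

Since $\kappa(x)\ge\kappa_q(x)$ and $\sqrt5<3$, the bound (5) implies (2). Luo et al. (2026) enlarge $L$ so that it also bounds $\|\nabla f\|$. Assumption 1 remains true for the enlarged constant, so our statements cover that convention.

To pass to stationary points, define

$$
r(x):=\operatorname{dist}\big(0,\partial V(x)+\mathcal N_{\mathcal X}(x)\big).
$$

The Clarke stationary sets of (P) and (P$_N$) are

$$
\mathcal D:=\{x\in\mathcal X:r(x)=0\},\qquad
\mathcal D_N:=\{x\in\mathcal X:0\in\partial V_N(x)+\mathcal N_{\mathcal X}(x)\}.
$$

They contain $\mathcal X^*$ and $\mathcal X_N^*$, respectively. With $\mathcal R_{\mathcal D}(\tau):=\inf\{r(x):x\in\mathcal X,\ \operatorname{dist}(x,\mathcal D)\ge\tau\}$, Proposition 2 of Luo et al. (2026) inherits the smaller constant. Appendix A.3 records the deduction, which is theirs.

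**Proposition 1.** *Under Assumptions 1 and 2, every $x\in\mathcal D_N$ satisfies $\operatorname{dist}(x,\mathcal D)\le\mathcal R_{\mathcal D}^{-1}(C(x)\beta_N)$. Hence*

$$
d(\mathcal D_N,\mathcal D)\le\mathcal R_{\mathcal D}^{-1}\Big(\sup_{x\in\mathcal D_N}C(x)\beta_N\Big).
$$

**Remark 1 (Comparison with the original proof).** The table lists the steps that lead from (1) to (2) in Appendix A.3 of Luo et al. (2026).

| Original step | In this paper |
|---|---|
| Quadratic growth of $f$, cited from a theorem on weakly convex functions (Liao et al. 2024) | Proved by one penalized minimization |
| Transfer of quadratic growth from $f$ to $q$ by an infimal convolution | Not needed |
| Projection formula for the inner maximizer, and differentiability of $q$ | Not needed |
| Lipschitz continuity of that maximizer and of $\nabla_xq(x,\cdot)$, using $L_0$ and $D_{\mathcal Y}$ | Not needed; Assumption 1 is applied directly |
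| Identification of $\arg\max q(x,\cdot)$ with $S_0(x)$, and of $\partial V$ in terms of $\nabla_xq$ | Not needed |
| Max rule and passage to convex hulls | Retained |

## 3. Conclusion

The value and subdifferential bounds for the majorant stochastic approximation both follow from the Taylor inequality (4), once $V_N$ is written as a maximum over pairs. The right side of (4) bounds the error in value. Its left side, together with the PL condition, places each maximizing pair close to a true maximizer. No analysis of the majorant itself is required, which shortens the proof and removes the Lipschitz hypothesis on the mixed Hessian. The convergence analysis of the smoothing algorithm in Luo et al. (2026) is a separate matter that we have not revisited.

## Appendix A. Proofs of the Main Results in Section 2

### A.1. Proof of Theorem 1

Put $\varepsilon:=\widehat L\beta_N^2$. Taking the minimum over $y\in Y_N$ in (4) gives

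$$
f(x,z)-\varepsilon\ \le\ \max_{y\in Y_N}\varphi(x,y,z)\ \le\ f(x,z).
$$

Maximizing over $z\in\mathcal Y$ gives $V-\varepsilon\le V_N\le V$ on $\mathcal X$. Minimizing over $x\in\mathcal X$ then gives $\nu^*-\varepsilon\le\nu_N^*\le\nu^*$.

If $x\in\mathcal X_N^*$, then $V(x)\le\nu_N^*+\varepsilon\le\nu^*+\varepsilon$. Thus $\tau:=\operatorname{dist}(x,\mathcal X^*)$ satisfies $\mathcal R(\tau)\le\varepsilon$, and so $\tau\le\mathcal R^{-1}(\varepsilon)$. $\square$

### A.2. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Fix $x\in\mathcal X$, $z\in\mathcal Y$ and $\delta>0$, and write $\kappa_p=\kappa_p(x)$. Put

$$
e(w):=V(x)-f(x,w),\qquad p(w):=\sqrt{\|w-z\|^2+\delta^2},
$$

so that $e\ge0$ on $\mathcal Y$ and $\|\nabla p\|<1$ everywhere. Let $s$ minimize the continuous function $2\sqrt e+\sqrt{\kappa_p}\,p$ over $\mathcal Y$.

Suppose that $e(s)>0$. Then this function is differentiable at $s$, and its negative gradient lies in the cone $\mathcal N_{\mathcal Y}(s)$. Multiplying by $\sqrt{e(s)}$, we get

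$$
\nabla_yf(x,s)-\sqrt{\kappa_pe(s)}\,\nabla p(s)\in\mathcal N_{\mathcal Y}(s).
$$

Assumption 2 now gives $\kappa_pe(s)\le\kappa_pe(s)\|\nabla p(s)\|^2$, which contradicts $\|\nabla p(s)\|<1$.

Hence $s\in S_0(x)$. Comparing the objective values at $s$ and $z$ yields

$$
\sqrt{\kappa_p}\operatorname{dist}\big(z,S_0(x)\big)\le\sqrt{\kappa_p}\,p(s)\le2\sqrt{e(z)}+\sqrt{\kappa_p}\,\delta .
$$

Let $\delta\downarrow0$ and square. $\square$

**Proof of Theorem 2.** Fix $x\in\mathcal X$. Let $(y,z)$ be any maximizing pair in (3), and let $s$ be a point of $S_0(x)$ nearest to $z$. By Lemma 1, the left inequality in (4), and Theorem 1,

$$
\begin{aligned}
\kappa(x)\big(\|z-s\|^2+\|z-y\|^2\big)
&\le\big[V(x)-f(x,z)\big]+\big[f(x,z)-\varphi(x,y,z)\big]\\
&=V(x)-V_N(x)\le\widehat L\beta_N^2 .
\end{aligned} \tag{6}
$$

From the definition of $\varphi$,

$$
\nabla_x\varphi(x,y,z)=\nabla_xf(x,y)+\nabla^2_{xy}f(x,y)(z-y).
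$$

The last term is the derivative of the $L$-Lipschitz map $\nabla_xf(x,\cdot)$ along the segment $[y,z]\subset\mathcal Y$, so its norm is at most $L\|z-y\|$. Therefore

$$
\begin{aligned}
\|\nabla_x\varphi(x,y,z)-\nabla_xf(x,s)\|
&\le L\|y-s\|+L\|z-y\|\\
&\le L\big(\|z-s\|+2\|z-y\|\big)\le C(x)\beta_N,
\end{aligned}
$$

where the last step uses the Cauchy–Schwarz inequality and (6).

By the max rule, $\nabla_xf(x,s)\in\partial V(x)$. So for every maximizing pair, $\nabla_x\varphi(x,y,z)$ lies in the set

$$
\{g\in\mathbb R^n:\operatorname{dist}(g,\partial V(x))\le C(x)\beta_N\}.
$$

This set is convex because $\partial V(x)$ is convex. It therefore contains the convex hull of these gradients, which is $\partial V_N(x)$ by the max rule. $\square$

### A.3. Proof of Proposition 1

For $x\in\mathcal D_N$, choose $g\in\partial V_N(x)$ with $-g\in\mathcal N_{\mathcal X}(x)$. By Theorem 2,

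$$
\mathcal R_{\mathcal D}\big(\operatorname{dist}(x,\mathcal D)\big)\le r(x)\le\operatorname{dist}\big(g,\partial V(x)\big)\le C(x)\beta_N .
$$

The first claim follows from the definition of $\mathcal R_{\mathcal D}^{-1}$, and the second from its monotonicity. $\square$
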